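\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\bc{\mathbf c}\def\be{\mathbf e}\def\bz{\mathbf z}
\def\E{\mathbb E}\def\one{\mathbf 1}\def\osc{\operatorname{osc}}

\title{\bf Minimax Community Detection in the Pairwise Covariates-Adjusted Block Model with Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The pairwise covariates-adjusted block model (PCABM) multiplies the connection rates of a block model by a log-linear covariate effect. Its existing theory gives consistency for a fixed number of covariates that are i.i.d.\ over node pairs and independent of the communities. We allow $p$ arbitrary bounded covariates with coefficients in an $\ell_1$ ball. They may be dependent, collinear and confounded with the labels, subject only to an overlap condition. On $n$ nodes, the communities and their number can be estimated consistently whenever the degree diverges and $\log p=o(n)$. We show that the minimax misclassification rate is $(R+n^{-1}\log p)^{1+o(1)}$, where $R$ is the exponentially small worst-case error of an oracle that knows the parameters and all other labels. When no node has high leverage, the second term disappears and a polynomial-time algorithm suffices. For $\log p$ up to order $n/\log^4n$, this algorithm recovers every label under an explicit condition that is also necessary. In the original i.i.d.\ setting, its risk is $1+o(1)$ times the smallest possible risk.
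\end{abstract}

\section{Introduction}

Links in a network reflect both latent groups and observed features of node pairs, such as distance or shared attributes. Community detection has to separate these two sources of structure. The PCABM of Huang, Sun and Feng \cite{HSF} does so by giving each pair a Poisson count whose mean is a block effect times a covariate effect.

Let $\varphi_n$ be the order of the average degree. The main community detection theorem of \cite[Theorem 2]{HSF} treats a fixed number $K$ of communities. It states that a likelihood estimate is weakly consistent if $\varphi_n\to\infty$ and strongly consistent if $\varphi_n/\log n\to\infty$. The same paper gives a spectral algorithm with error $O(1/\varphi_n)$ for full-rank block matrices, and a rule that does not underestimate $K$. These results assume a fixed number of covariates, i.i.d.\ over pairs and independent of the labels. This excludes typical covariates built from node attributes. Confounded and high-dimensional covariates are both raised there as directions for further work.

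Without covariates, much sharper results are available. They include the exact recovery threshold \cite{AS,MNS}, its attainment by maximum likelihood \cite{CL}, the minimax exponent \cite{ZZ,GMZZ,LWY}, and risk bounds within a constant factor of an oracle \cite{ZL,Zhou}. With covariates, identification has relied on special structure: discrete node attributes \cite{Mele,Hehir}, smooth dependence on node attributes \cite{KL}, a covariate matrix of large stable rank \cite{MaMa}, or orthogonality between the covariates and the community component \cite{FGH}. The difficulty is that a general covariate effect may itself look like a block model.

We keep the boundedness assumption of \cite{HSF} and impose no other structure on the covariates. Independence from the labels is replaced by overlap: every label remains possible for every node, given the covariates and the other labels. There are three results.
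\begin{enumerate}
\item The labels and $K$ can be estimated consistently if $\varphi_n\to\infty$ and $\log p=o(n)$, with no rank or eigenvalue condition (Theorem \ref{t1}).
\item For every design, the oracle error exponent is attainable up to an additive term $(n^{-1}\log p)^{1+o(1)}$. This term is unavoidable in the worst case (Theorem \ref{t2}, the main result).
\item Under a leverage condition, a polynomial-time algorithm has no additive term (Theorem \ref{t3}). In the setting of \cite{HSF}, it attains the optimal risk including the leading constant. The condition $\varphi_n/\log n\to\infty$ is then replaced by the necessary and sufficient condition \eqref{iff}.
\end{enumerate}

The new ingredient is an identification argument (Lemma \ref{lid}). By overlap, a large group of nodes with similar covariate effects contains all $K$ labels. Its mean profiles therefore form a translate of the $K$ community profiles. Two different translates of a $K$-point set cannot both fit into $K$ clusters, because their centroids differ. So a covariate adjustment that leaves only $K$ clusters must leave the true ones.

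The other tools are borrowed. We use Grothendieck's inequality as in \cite{GV}, Maurey's sampling argument \cite{Pisier}, graph splitting \cite{AS}, a variant of Yatracos' selection rule \cite{Yat}, pseudo-likelihood updates \cite{Amini}, and the leave-one-out refinement of \cite{GMZZ}.

Section \ref{s2} presents the model and the oracle benchmark. Sections \ref{s3}--\ref{s5} give the three results, and Section \ref{s6} discusses their limits. The proofs are in the Supplementary Materials.

We use the following notation. The Hamming distance between labelings is $d(\be,\bc)$. The loss is $L(\be,\bc)=n^{-1}\min_\sigma d(\sigma(\be),\bc)$, with $\sigma$ ranging over permutations of $[K]$. An estimate that uses a wrong value of $K$ has loss one. Weak consistency means $L\to0$ in probability, and strong consistency means $\Pr(L=0)\to1$. For a $K\times K$ matrix $b$, put $b_{\be}=[b_{e_ie_j}]$. For an $n\times n$ matrix $f$ and $x\in\mathbb R^n$, put
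\[
\|f\|^2=\frac1{n^2}\sum_{i\ne j}f_{ij}^2,\qquad \|f\|_{(i)}^2=\frac1n\sum_{j\ne i}f_{ij}^2,\qquad |x|^2=\frac1n\sum_jx_j^2 .
\]
The letter $C$ denotes large constants that may change between occurrences. They, and the constants in $\asymp$, depend only on the bounds $\zeta,\delta$ below, and on $\kappa$ where Condition \ref{c4} is assumed. A constant $C_\eta$ may also depend on $\eta$.

\section{Pairwise Covariates-Adjusted Block Model with Arbitrary Covariates}\label{s2}

There are $K\ge2$ communities and random labels $\bc\in[K]^n$. We observe covariates $\bz_{ij}=\bz_{ji}\in\mathbb R^p$, with $\bz_{ii}=0$, and write $Zu=[\bz_{ij}^\top u]$. We also observe a symmetric matrix $A$ with zero diagonal. Given $(\bc,Z)$, its entries above the diagonal are independent, and
\[
A_{ij}\sim{\rm Poisson}(\lambda_{ij}),\qquad \lambda_{ij}=\rho_n\bar B_{c_ic_j}\exp(\bz_{ij}^\top\gamma^0).
\]
Here $\bar B$ is symmetric. Put $\varphi_n=n\rho_n$, $\beta^0_{ab}=\log(\rho_n\bar B_{ab})$ and $\Theta^0=\beta^0_{\bc}+Z\gamma^0$. Unless stated otherwise, probabilities are conditional on $Z$. Fix $\zeta\ge1$ and $0<\delta\le1/2$.

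\begin{cond}\label{c1}
$\|\bz_{ij}\|_\infty\le1$ for all $i,j$, and $\|\gamma^0\|_1\le\zeta$.
\end{cond}
\begin{cond}\label{c2}
$|\log\bar B_{ab}|\le\zeta$ for all $a,b$, and $\max_k|\log(\bar B_{ak}/\bar B_{bk})|\ge\delta$ for $a\ne b$.
\end{cond}
\begin{cond}[Overlap]\label{c3}
$q_{ia}:=\Pr(c_i=a\mid\bc_{-i},Z)\ge\delta$ for all $i$ and $a$.
\end{cond}

\begin{remark}
Up to scaling, Condition \ref{c1} is Condition 1 of \cite{HSF} without the i.i.d.\ requirement. Condition \ref{c2} covers every fixed positive $\bar B$ with distinct rows. Condition \ref{c3} is the analogue of overlap in causal inference \cite{RR}, and implies $K\le1/\delta$. It covers i.i.d.\ labels independent of $Z$. It also allows confounding: let $(x_i,c_i)$ be independent over $i$ with $\Pr(c_i=a\mid x_i)\ge\delta$, and let $Z$ be any function of $x_1,\dots,x_n$.
\end{remark}

Conditions \ref{c1}--\ref{c3} are assumed throughout, together with
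\begin{equation}\label{reg}
\varphi_n\ge C,\qquad \rho_n\le1/C,\qquad \log(2p)\le n/C .
\end{equation}

Our benchmark is the oracle $c_i^*=\arg\max_a\Pr(c_i=a\mid A,\bc_{-i})$, which knows the model and the other labels. Let $R_i=\Pr(c_i^*\ne c_i\mid\bc_{-i})$ and $\bar R=n^{-1}\sum_i\E R_i$. With $\lambda^a_{ij}=\exp(\beta^0_{ac_j}+\bz_{ij}^\top\gamma^0)$, define
\[
D_i=\min_{a\ne b}\max_{0\le s\le1}\sum_{j\ne i}\big\{s\lambda^a_{ij}+(1-s)\lambda^b_{ij}-(\lambda^a_{ij})^s(\lambda^b_{ij})^{1-s}\big\},\qquad
\Lambda_n=\sum_{i=1}^n\frac{e^{-D_i}}{\sqrt{\varphi_n}} .
\]
Thus $D_i$ is a node-specific version of the Chernoff--Hellinger divergence of \cite{AS}.

\begin{prop}\label{p1}
We have $\bar R\asymp\E\Lambda_n/n$ and $e^{-C\varphi_n}\le\bar R\le e^{-\varphi_n/C}$. Every estimate $\tilde\bc$, even one that knows all parameters and the law of $\bc$, satisfies
\[
\E L(\tilde\bc,\bc)\ge(1-C/\varphi_n)\bar R,\qquad \Pr\{L(\tilde\bc,\bc)>0\}\ge C^{-1}\E\min(1,\Lambda_n).
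\]
\end{prop}

\section{Estimation of the Number of Communities and Initial Labels}\label{s3}

Write $\ell(\Theta)=\sum_{i<j}(A_{ij}\Theta_{ij}-e^{\Theta_{ij}})$. Let $\hat\rho$ be the average of $A_{ij}$ over $i<j$. Let $\mathcal N_m$ be the set of averages of $m$ vectors, each equal to $0$ or to $\pm\zeta$ times a coordinate vector of $\mathbb R^p$. Then
\[
|\mathcal N_m|\le\tbinom{m+2p}{m}\le\min\{(2p+1)^m,2^{m+2p}\}.
\]
All concave maximizations below need only be solved to additive accuracy one, which takes polynomial time. Ties are broken arbitrarily. If a step is undefined, the output is arbitrary.

\begin{algo}[Initialization, with tolerance $\varepsilon$]\label{a1}\mbox{}
\begin{enumerate}
\item Maximize $\ell(\Theta)$ over $\Theta=\log\hat\rho+X^+-X^-+Z\gamma$. The constraints are $\|\gamma\|_1\le\zeta$, $X^\pm\succeq0$ and $X^\pm_{ii}\le4\zeta/\delta$. Call the result $\hat\Theta$.
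\item For $k\le1/\delta$ and $g\in\mathcal N_{\lceil\zeta^2/\varepsilon\rceil}$, let $y_1,\dots,y_n$ be the rows of $\hat\Theta-Zg$. Accept $(k,g)$ if some $k$ of these rows, $w_1,\dots,w_k$, satisfy $n^{-1}\sum_i\min_l|y_i-w_l|^2\le16\varepsilon$.
\item Take an accepted pair with the smallest $k$. Output $\hat K=k$ and $e_i=\arg\min_l|y_i-w_l|$.
\end{enumerate}
\end{algo}

Step 1 estimates only the sum of the block and covariate effects. Step 2 separates them. For fixed $\varepsilon$, the running time is polynomial in $n$ and $p$.

\begin{thm}\label{t1}
Suppose $C\{\varphi_n^{-1/2}+\sqrt{\log(2p)/n}\}\le\varepsilon\le1/C$. With probability at least $1-Ce^{-\varepsilon n/C}$, Algorithm \ref{a1} gives $\hat K=K$ and $L(\be,\bc)\le C\varepsilon$.
\end{thm}

Letting $\varepsilon\to0$ slowly gives weak consistency whenever $\varphi_n\to\infty$ and $\log p=o(n)$. Neither requirement can be relaxed, by Proposition \ref{p1} and Theorem \ref{t2}(b).

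\section{Minimax Estimate for Community Labels}\label{s4}

Given $(\be,\beta,\gamma)$, the score of label $a$ at node $i$ is
\begin{equation}\label{score}
S_{ia}=\sum_{j\ne i}\big\{A_{ij}\beta_{ae_j}-\exp(\beta_{ae_j}+\bz_{ij}^\top\gamma)\big\}.
\end{equation}
To \emph{relabel} is to give every node a label of largest score. Let $\mathcal B$ be the box of symmetric $\hat K\times\hat K$ matrices with entries within $4\zeta$ of $\log\hat\rho$.

A covariate that acts on few nodes has little effect on the total likelihood, but it can decide the labels of those nodes. We therefore compare candidate fits on the sets of pairs where they disagree. Put
\[
\psi_n=\min\Big\{p,\ \log(2p)\log\frac{en}{\log(2p)}\Big\}.
\]

\begin{algo}[Selection, with accuracy $\eta$]\label{a2}\mbox{}
\begin{enumerate}
\item Assign each edge independently to $A^{(1)},A^{(2)},A^{(3)}$ with probabilities $\eta,1-2\eta,\eta$. Run Algorithm \ref{a1} on $A^{(1)}$ with $\varepsilon=\eta/C$, obtaining $\hat K$ and $\be^{(0)}$. Compute $\mathcal B$ from $A^{(1)}/\eta$.
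\item Let $m=\lceil8\zeta^2\eta^{-2}\log\{en/\log(2p)\}\rceil$ if $\psi_n<p$, and $m=\lceil2\zeta p/\eta\rceil$ otherwise. Let $\beta$ range over a product grid that approximates $\mathcal B$ entrywise within $\eta/2$, and let $g$ range over $\mathcal N_m$. Relabel using $A^{(2)}$ and $(\be^{(0)},\beta,g)$. The resulting labeling $\be$ defines a candidate $\Theta=\beta_{\be}+Zg$.
\item Let $\mathcal S$ consist of the sets $\{i<j:\Theta_{ij}-\Theta'_{ij}>5\eta\}$, over all candidates $\Theta,\Theta'$. Put $A(S)=\eta^{-1}\sum_SA^{(3)}_{ij}$ and $\lambda_\Theta(S)=\sum_Se^{\Theta_{ij}}$. Output the labeling $\hat\bc$ of a candidate minimizing
\[
{\rm disc}(\Theta)=\max_{S\in\mathcal S}\max\big\{A(S)-e^{2\eta}\lambda_\Theta(S),\ e^{-2\eta}\lambda_\Theta(S)-A(S)\big\}.
\]
\end{enumerate}
\end{algo}

The running time is $e^{C_\eta\psi_n}$ times a polynomial in $n$ and $p$. It is quasi-polynomial in general, and polynomial if $p=O(\log n)$.

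\begin{thm}[Arbitrary covariates]\label{t2}\mbox{}
\begin{enumerate}
\item[(a)] Let $\eta\le1/C$, $\varphi_n\ge C_\eta$ and $\log(2p)\le n/C_\eta$. For every model satisfying Conditions \ref{c1}--\ref{c3}, Algorithm \ref{a2} has
\[
\E L(\hat\bc,\bc)\le C_\eta\Big(\bar R^{\,1-C\eta}+\frac{\psi_n}{n}\Big).
\]
\item[(b)] Let $2\le p\le2^{n/2}$. There are a design $Z$ and a $2\times2$ matrix $\bar B$ satisfying Conditions \ref{c1}--\ref{c2} such that, for i.i.d.\ uniform labels and every $\rho_n$,
\[
\inf_{\tilde\bc}\ \sup_{\|\gamma^0\|_1\le1}\E L(\tilde\bc,\bc)\ge\frac{\lfloor\log_2p\rfloor}{4n}.
\]
\end{enumerate}
\end{thm}

\begin{corollary}[Minimax rate]\label{k1}
Let $\varphi_n\to\infty$, $\rho_n\to0$, $p\ge2$ and $\log p=o(n)$. Let $\mathcal P_n$ be the class of all models with these $n,p,\rho_n$ that satisfy Conditions \ref{c1}--\ref{c3}. Then
\[
\inf_{\tilde\bc}\sup_{\mathcal P_n}\E L(\tilde\bc,\bc)=\Big(\sup_{\mathcal P_n}\bar R+\frac{\log p}{n}\Big)^{1+o(1)} .
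\]
\end{corollary}

There are thus two regimes. While the oracle error exceeds $n^{-1}\log p$, not knowing the covariate effects costs nothing in the leading exponent. Beyond that point, additional edges no longer improve the worst-case exponent.

\section{Likelihood Based Refinement}\label{s5}

Theorem \ref{t2}(b) shows that even two covariates can prevent us from matching the oracle. The following condition removes this obstruction.

\begin{cond}[Leverage]\label{c4}
There are a constant $\kappa$ and a number $\tau_n\le1/C$ such that, for all $t\in\mathbb R$ and $u\in\mathbb R^p$,
\[
\max_i\|t+Zu\|_{(i)}\le\kappa\|t+Zu\|+\tau_n\|u\|_1 .
\]
\end{cond}

\begin{remark}\label{r2}
(i) Suppose $p$ is bounded and the eigenvalues of the empirical covariance matrix of the $\bz_{ij}$ are bounded away from zero. Then Condition \ref{c4} holds with $\tau_n=0$, whatever the dependence among the covariates.

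(ii) Suppose each row $(\bz_{ij})_{j\ne i}$ is an i.i.d.\ sample from one common law. Then it holds with probability at least $1-1/n$, with $\kappa=2$ and $\tau_n=C\{\log(np)/n\}^{1/4}$. This covers i.i.d.\ covariates, and also the agreement indicators of $p$ independent uniform binary node attributes.
\end{remark}

To \emph{fit} a labeling $\be$ is to maximize $\ell(\beta_{\be}+Z\gamma)$ over $\beta\in\mathcal B$ and $\|\gamma\|_1\le\zeta$.

\begin{algo}[Refinement]\label{a3}
Take $\varepsilon$ to be a small constant depending on $\zeta,\delta,\kappa$. Run Algorithm \ref{a1} on $A$ to obtain $\be^{(0)}$. Then, for each $i$:
\begin{enumerate}
\item Delete node $i$ and run Algorithm \ref{a1}. On this subgraph, fit and relabel $\lceil\log_2n\rceil$ times, then fit once more. Call the result $(\be^{(i)},\hat\beta,\hat\gamma)$. Let $\hat\pi_a$ be the proportion of label $a$ in $\be^{(i)}$.
\item Compute \eqref{score} from this result and row $i$ of $A$. Let $a_i$ maximize $\log\hat\pi_a+S_{ia}$.
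\item Output $\hat c_i=\sigma_i(a_i)$, where the permutation $\sigma_i$ minimizes $d(\sigma(\be^{(i)}),\be^{(0)}_{-i})$.
\end{enumerate}
\end{algo}

The running time is polynomial in $n$ and $p$. Let $\alpha_n=\{\log(2p)/n\}^{1/4}$. If $p\rho_n\le1$, one may instead take $\alpha_n=\{p/(n\varphi_n)\}^{1/2}$. Put
\[
\nu_n=\varphi_n(\alpha_n+\tau_n)+1/\varphi_n .
\]

\begin{thm}\label{t3}
Under Conditions \ref{c1}--\ref{c4}, Algorithm \ref{a3} satisfies
\[
\E L(\hat\bc,\bc)\le Ce^{C\nu_n}\bar R,\qquad \Pr\{L(\hat\bc,\bc)>0\}\le Ce^{C\nu_n}\E\min(1,\Lambda_n).
\]
If the labels are i.i.d.\ given $Z$, then $\E L(\hat\bc,\bc)\le e^{C\nu_n}\bar R$.
\end{thm}

In particular, the risk is $\bar R^{1+o(1)}$ if $\varphi_n\to\infty$, $\log p=o(n)$ and $\tau_n\to0$.

\begin{corollary}\label{k2}
Assume Condition \ref{c4} with $\tau_n=O(1/\log n)$, and let $\log p=O(n/\log^4n)$. A strongly consistent estimate exists if and only if $\Lambda_n\to0$ in probability. In that case Algorithm \ref{a3} is strongly consistent.
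\end{corollary}

We now specialize to the setting of \cite{HSF}, and average over $Z$. The parameters $K,p,\bar B,\gamma^0$ are fixed. The labels are i.i.d.\ with law $\pi$. The $\bz_{ij}$ are bounded, i.i.d., independent of the labels, and have nonsingular covariance. The last requirement is equivalent to Condition 2 of that paper. Put $\theta=\E e^{\bz_{12}^\top\gamma^0}$ and
\[
D_+=\min_{a\ne b}\max_{0\le s\le1}\sum_k\pi_k\big\{s\bar B_{ak}+(1-s)\bar B_{bk}-\bar B_{ak}^s\bar B_{bk}^{1-s}\big\}.
\]

\begin{corollary}\label{k3}
In this setting, let $\bar B$ be positive with distinct rows, $\varphi_n\to\infty$ and $\rho_n\to0$. Then Algorithm \ref{a3} has
\[
\E L(\hat\bc,\bc)=(1+o(1))\inf_{\tilde\bc}\E L(\tilde\bc,\bc)=\varphi_n^{-1/2}\exp\{-\theta D_+\varphi_n+O(1+\varphi_n\rho_n)\}.
\]
It is strongly consistent if
\begin{equation}\label{iff}
\theta D_+\varphi_n-\log n+\tfrac12\log\log n\to\infty .
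\end{equation}
If \eqref{iff} fails, no estimate is strongly consistent.
\end{corollary}

\section{Discussion}\label{s6}

Overlap identifies the communities of PCABM under arbitrary bounded covariates, even when the coefficients are not identifiable. In the worst case, the covariates hide the labels of about $\log p$ nodes.

Several questions remain. The additive terms in Theorem \ref{t2}(a) and (b) can differ by a factor of order $\log(n/\log p)$, so Corollary \ref{k1} is sharp on the logarithmic scale only. The lower bound uses a block matrix with proportional rows, and other block matrices may allow a smaller additive term. We do not know whether Theorem \ref{t2}(a) is attainable in polynomial time for all $p$.

Our algorithms take the bounds $\zeta,\delta,\kappa$ as inputs and were designed for analysis; we have not tested them numerically. We do not treat growing $K$, for which \cite{HSF} has consistency results. Covariates that reveal the labels by themselves violate overlap and are also outside our scope.

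\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

Sections \ref{A1}--\ref{A3} contain the shared lemmas. The remaining sections prove the results in the order in which they were stated.

\section{Proofs}

\subsection{Concentration Inequalities and Notation}\label{A1}

Write $\varphi=\varphi_n$, $\rho=\rho_n$ and $\xi_i=\varphi^{-1/2}e^{-D_i}$. All $\lambda^a_{ij}/\rho$ lie in $[e^{-2\zeta},e^{2\zeta}]$. Hence $\xi_i\ge e^{-C\varphi}$. Considering the event that row $i$ is empty also gives $R_i\ge e^{-C\varphi}$. Call a quantity \emph{negligible} if it is at most $n^Ce^{-n/C}$. Once the constant in \eqref{reg} is large enough, each negligible quantity below is at most $e^{-\varphi}$ times these lower bounds.

Let $W_{ij}=A_{ij}-\lambda_{ij}$ for $i\ne j$, $W_{ii}=0$, and $\langle W,f\rangle=\sum_{i<j}W_{ij}f_{ij}$. Suppose $f$ has entries bounded by $C$. If $f$ is fixed given $\bc$, Bernstein's inequality for Poisson variables gives
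\begin{equation}\label{bern}
\Pr(|\langle W,f\rangle|\ge x\mid\bc)\le2\exp\Big\{-\frac{x^2}{C(n\varphi\|f\|^2+x)}\Big\}.
\end{equation}
For every such bounded $f$, and a constant $a_0>0$,
\begin{equation}\label{conc}
\ell(\Theta^0+f)-\ell(\Theta^0)=\langle W,f\rangle-\sum_{i<j}\lambda_{ij}(e^{f_{ij}}-1-f_{ij})\le\langle W,f\rangle-a_0n\varphi\|f\|^2 .
\end{equation}

We recall Maurey's argument. Let $\|\gamma\|_1\le\zeta$. Let $g\in\mathcal N_m$ be the average of $m$ independent vectors, each equal to $\zeta\,{\rm sign}(\gamma_l)$ times the $l$th coordinate vector with probability $|\gamma_l|/\zeta$, and to $0$ otherwise. Then $\E g=\gamma$. The variance bound and Hoeffding's inequality give
\begin{equation}\label{mau}
\E\|Z(g-\gamma)\|^2\le\zeta^2/m,\qquad \Pr\{|\bz_{ij}^\top(g-\gamma)|>x\}\le2e^{-mx^2/(2\zeta^2)} .
\end{equation}

\subsection{Identification from Overlap}

Call $S\subset[n]$ \emph{mixed} if every label occurs in $S$ at least $\delta|S|/2$ times. Reveal the labels of a fixed $S$ one at a time. By Condition \ref{c3}, each label count stochastically dominates ${\rm Bin}(|S|,\delta)$. So $S$ fails to be mixed with probability at most $Ke^{-\delta|S|/8}$. In particular, $[n]$ is mixed except with negligible probability.

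Put $r=\delta\sqrt{\delta/2}/9$. Let $H$ be a nonrandom matrix with rows $h_i$. Choose disjoint, possibly empty sets $S_1,\dots,S_{K^2}\subset[n]$ such that each $\{h_i:i\in S_l\}$ lies in a ball of radius $r$. Among all such choices, fix one whose union is largest. These sets do not depend on $\bc$. Let $T(H)$ be the largest size of an $S_l$ that is not mixed, or $0$ if there is none. For a finite nonrandom family $\mathcal H$ and $t>0$,
\begin{equation}\label{mix}
\Pr\Big\{\max_{H\in\mathcal H}T(H)\ge t\Big\}\le K^3|\mathcal H|e^{-\delta t/8}.
\end{equation}

\begin{lemma}\label{lid}
Let $k\le K$, $v_1,\dots,v_K,w_1,\dots,w_k\in\mathbb R^n$ and $\be\in[k]^n$, all possibly depending on $\bc$ and $A$. Suppose
\[
|h_i+v_{c_i}-w_{e_i}|\le r
\]
for all but at most $m$ nodes. Put $m'=2m+K^2\max\{T(H),2m/\delta\}$, and suppose $m'<n$.
\begin{enumerate}
\item[(a)] There are $x\in\mathbb R^n$ and $\sigma:[K]\to[k]$ with $|x+v_a-w_{\sigma(a)}|\le2r$ for every $a$.
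\item[(b)] If $|v_a-v_b|\ge9r$ for all $a\ne b$, then $k=K$ and $nL(\be,\bc)\le m'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node good if it satisfies the displayed inequality. The rows $h_i$ of good nodes lie in the balls of radius $r$ around the at most $K^2$ points $w_l-v_a$. By maximality, the sets $S_l$ miss at most $m$ nodes. Call $S_l$ heavy if $|S_l|>\max\{T(H),2m/\delta\}$. Let $G$ be the set of good nodes in heavy sets. Then $|G|\ge n-m'>0$.

A heavy set is mixed. It thus has more than $m$ nodes of each label, and so has a good node of each label. If $x$ is the center of its ball, all its good nodes satisfy $|x+v_{c_i}-w_{e_i}|\le2r$. Choosing one of each label proves (a).

Under the hypothesis of (b), the resulting $\sigma$ is injective, since $\sigma(a)=\sigma(b)$ implies $|v_a-v_b|\le4r$. So $k=K$ and $\sigma$ is a permutation. Averaging over $a$ gives $|x-(\bar w-\bar v)|\le2r$, where $\bar v,\bar w$ are the centroids. This holds for every heavy set. Hence
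\[
|w_{e_i}-v_{c_i}-(\bar w-\bar v)|\le4r\qquad\text{for all }i\in G.
\]
If $i,j\in G$ and $e_i=e_j$, then $|v_{c_i}-v_{c_j}|\le8r$, so $c_i=c_j$. Thus $c_i$ is a function of $e_i$ on $G$. All $K$ labels occur in $G$, so this function is a permutation.
\end{proof}

If $[n]$ is mixed, Condition \ref{c2} shows that the profiles $v_a^0=(\beta^0_{ac_j})_{j\le n}$ satisfy the hypothesis of (b).

\subsection{Classification of a Single Node}\label{A3}

For $(\be,\beta,\gamma)$ put $\hat\lambda^a_{ij}=\exp(\beta_{ae_j}+\bz_{ij}^\top\gamma)$ and
\[
\Delta_i=\max_a\frac1n\sum_{j\ne i}\big|\log(\hat\lambda^a_{ij}/\lambda^a_{ij})\big| .
\]
We only use triples for which each summand is at most $10\zeta$. This holds if $\beta,\beta^0\in\mathcal B$ and $\|\gamma\|_1\le\zeta$. Part (a) of the next lemma is a Poisson form of the sharp testing bound in \cite{ZL}.

\begin{lemma}\label{ltest}
Fix $\bc_{-i}$ in which every label occurs at least $\delta n/4$ times.
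\begin{enumerate}
\item[(a)] $D_i\asymp\varphi$ and $R_i\asymp\xi_i$.
\item[(b)] Fix $(\be,\beta,\gamma)$ and $\hat\pi$, and put $\omega=\max_a|\log(\hat\pi_a/q_{ia})|$. Given $\bc_{-i}$, the rule $\arg\max_a(\log\hat\pi_a+S_{ia})$ errs with probability at most $R_i\exp\{C(\varphi\Delta_i+\omega)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$. Let $P_a$ be the mass function of the row under label $a$. Since $R=\sum_x\{\sum_aq_aP_a(x)-\max_aq_aP_a(x)\}$,
\begin{equation}\label{aff}
\delta\max_{a\ne b}\sum_x\min(P_a,P_b)\le R\le\sum_{a<b}\sum_x\min(P_a,P_b).
\end{equation}
This holds for every $\bc_{-i}$.

(a) Fix $a\ne b$ and put $w_j=\log(\lambda_j^a/\lambda^b_j)$. These numbers are bounded and constant on communities, and $|w_j|\ge\delta$ on at least one community. Let $F(s)$ be the sum in the definition of $D_i$. Then $F(0)=F(1)=0$ and $-F''\asymp\varphi$. So its maximizer $s$ lies in $[1/C,1-1/C]$, and $D_{ab}:=F(s)\asymp\varphi$.

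Let $Q$ be the product Poisson law with means $\mu_j=(\lambda^a_j)^s(\lambda^b_j)^{1-s}$, and let $X=\log(P_a/P_b)$. Then $P_a^sP_b^{1-s}=e^{-D_{ab}}Q$ and $\E_QX=-F'(s)=0$. Also
\[
\sum_x\min(P_a,P_b)=e^{-D_{ab}}\E_Q\min\{e^{(1-s)X},e^{-sX}\}.
\]
Under $Q$, $X$ has variance $\asymp\varphi$. It is distributed as a sum of $\lceil\varphi\rceil$ i.i.d.\ centered variables with bounded third absolute moments. The Berry--Esseen theorem gives $Q(|X|\le C)\ge\varphi^{-1/2}$, which proves the lower bound.

Now take any product Poisson law with means at least $\mu_j$. Under it, $X$ has an independent summand $wY$, where $|w|\ge\delta$ and $Y$ is Poisson with mean at least $\varphi/C$. The atoms of $Y$ have mass at most $C\varphi^{-1/2}$. Hence, under any such law,
\begin{equation}\label{anti}
\sup_y\E e^{-|X+y|/C}\le C'\varphi^{-1/2}.
\end{equation}
This proves the upper bound.

(b) Suppose the oracle chooses $a$ and the rule chooses $b\ne a$. Then $V=X+\log(q_a/q_b)$ is nonnegative and its plug-in version is nonpositive. So $0\le V\le U:=u_0+\sum_ju_jA_j$, where
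\[
u_j=|\log(\hat\lambda^a_j/\lambda^a_j)|+|\log(\hat\lambda^b_j/\lambda^b_j)|\le20\zeta,\qquad u_0=2\omega+C\varphi\Delta .
\]
At such a point,
\[
q_aP_a-q_bP_b=q_bP_b(e^V-1)\le e^{-D_{ab}}Q\,e^{-|V|}(e^{2U}-1).
\]
Let $\chi(t)=\E_Qe^{tU}$ and $Q_t=e^{tU}Q/\chi(t)$. The law $Q_t$ is product Poisson with means $\mu_je^{tu_j}\ge\mu_j$. For Poisson $Y$ we have $\E[Yg(Y)]=\E Y\,\E g(Y+1)$. Apply this to each $A_j$, and note that increasing $A_j$ by one shifts $V$ by a constant. By \eqref{anti},
\[
\E_{Q_t}[Ue^{-|V|}]\le C\varphi^{-1/2}\E_{Q_t}U=C\varphi^{-1/2}\chi'(t)/\chi(t).
\]
Therefore
\[
\E_Q[e^{-|V|}(e^{2U}-1)]=\int_0^2\chi(t)\E_{Q_t}[Ue^{-|V|}]\,dt\le C\varphi^{-1/2}\{\chi(2)-1\}.
\]
Here $\log\chi(2)=2u_0+\sum_j\mu_j(e^{2u_j}-1)\le y:=C(\varphi\Delta+\omega)$. Sum over $a\ne b$ and use (a). The error probability is at most $R\{1+C(e^y-1)\}\le Re^{Cy}$.
\end{proof}

Call $i$ \emph{typical} for $\be$ if $|\sum_{j:e_j=k}W_{ij}|<t_0\varphi$ for every $k$, where $t_0$ is a small constant. Let $M$ be the largest integer $m\ge1$ for which one of the following holds, with $M=0$ if there is none:
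\begin{enumerate}
\item[(i)] some $\be$ with $d(\be,\bc)\le2m$ has at least $m$ atypical nodes;
\item[(ii)] some set of at most $m$ nodes has total degree at least $(e^{2\zeta}+1)m\varphi$.
\end{enumerate}

\begin{lemma}\label{lM}
There is a constant $\Delta_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $[n]$ is mixed, $\Delta_i\le\Delta_0$ and $i$ is typical for $\be$, then $S_{ic_i}-S_{ib}\ge\varphi/C$ for all $b\ne c_i$.
\item[(b)] Every set $S$ of nodes has total degree at most $C\varphi(|S|+M)$.
\item[(c)] $\Pr(M>n/\varphi\mid\bc)$ is negligible. For any constant $C_1$, and a large enough constant in \eqref{reg}, $\E[e^{C_1\varphi\sqrt{M/n}}\mid\bc]\le1+C/\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $a=c_i$,
\[
S_{ia}-S_{ib}=\sum_{j\ne i}W_{ij}(\beta_{ae_j}-\beta_{be_j})+\sum_{j\ne i}\big\{\lambda^a_{ij}\log(\hat\lambda^a_{ij}/\hat\lambda^b_{ij})-\hat\lambda^a_{ij}+\hat\lambda^b_{ij}\big\}.
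\]
The first sum is at most $Ct_0\varphi$ in absolute value. The second is within $C\varphi\Delta_i$ of the Kullback--Leibler divergence of $P_a$ from $P_b$, which is at least $\varphi/C$. Take $t_0$ and $\Delta_0$ small.

(b) For nonempty $S$, property (ii) fails at $m=|S|+M$.

(c) In case (i), fix $\be$, a set of $m$ nodes, and a class $k$ and a sign for each of these nodes. In case (ii), fix the set. There are at most $\{C\max(1,n/m)\}^{3m}$ choices. Each requires $\langle W,f\rangle\ge m\varphi/C$ for a fixed $f$ that is bounded by $2$ and supported on at most $mn$ pairs. By \eqref{bern}, for a constant $a_1>0$,
\[
\Pr(M=m\mid\bc)\le\{C\max(1,n/m)\}^{3m}e^{-a_1m\varphi}.
\]
This is at most $e^{-a_1m\varphi/2}$ when $m\ge ne^{-a_1\varphi/12}$, which proves the first claim. The exponential moment is at most
\[
\exp(C_1\varphi e^{-a_1\varphi/24})+\sum_{m\ge1}\exp(C_1\varphi m/\sqrt n-a_1m\varphi/2)\le1+C/\varphi.\qedhere
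\]
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

The statements about $\bar R$ follow from Lemma \ref{ltest}(a). Let $E_i=\{c_i^*\ne c_i\}$ and $N=\sum_i\one_{E_i}$. The prior log odds are bounded. So if $[n]$ is mixed, Lemma \ref{lM}(a) at the true parameters shows that every oracle error is atypical for $\bc$. Hence $N\le M$. We may assume $\tilde\bc\in[K]^n$.

\emph{Expected loss.} Let $\sigma_i$ minimize $d(\sigma(\tilde\bc_{-i}),\bc_{-i})$. Put $\check c_i=\sigma_i(\tilde c_i)$ if this minimum is at most $\delta n/4$, and $\check c_i=c_i^*$ otherwise. This rule uses only $(A,\bc_{-i})$, so it errs with probability at least $\E R_i$.

Suppose $[n]$ is mixed and $M\le n/\varphi$. Distinct permutations of $\bc$ differ in at least $\delta n$ places. So in the first case $\sigma_i$ is the permutation attaining $L=L(\tilde\bc,\bc)$. If the second case occurs for some $i$, then $L>\delta/4$, and so $N\le4nL/(\delta\varphi)$. Thus $\check\bc$ makes at most $nL(1+C/\varphi)$ errors. Taking expectations gives $\bar R\le(1+C/\varphi)\E L$ up to a negligible term.

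\emph{Exact recovery.} Put $\mu=\E\min(1,\Lambda_n)$. We first show $\Pr(N\ge1)\ge\mu/C$.

On $E_i$, some $b\ne a=c_i$ has $P_a\le\min(P_a,P_b)/\delta$ at the observed row. So $\Pr(E_i\mid\bc)\le CR_i$ by \eqref{aff}. Changing coordinate $j$ of the row from $0$ to $y$ multiplies $\min(P_a,P_b)$ by at most $(e^{2\zeta}\rho)^y/y!$. Dividing by $\Pr(A_{ij}=y\mid\bc)$ gives
\[
\Pr(E_i\mid\bc,A_{ij}=y)\le Ce^{4\zeta y}R_i .
\]
For $i\ne j$, the events $E_i,E_j$ are independent given $(\bc,A_{ij})$. Hence $\Pr(E_i\cap E_j\mid\bc)\le CR_iR_j$. When $[n]$ is mixed, this gives $\E(N^2\mid\bc)\le C(\Lambda_n+\Lambda_n^2)$. So $G=N/(1+\Lambda_n)$ has $\E G^2\le C\mu$.

Let $\Lambda^{(i)}$ be $\Lambda_n$ with $c_i$ replaced by $1$. Changing one label moves each $D_j$ by at most $C\rho$, so $\Lambda^{(i)}\asymp\Lambda_n$. Conditioning on $\bc_{-i}$ gives
\[
\E G\asymp\sum_i\E\frac{R_i}{1+\Lambda^{(i)}}\asymp\mu .
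\]
By Cauchy--Schwarz, $\Pr(N\ge1)\ge(\E G)^2/\E G^2\ge\mu/C$.

Now fix $A$ and any randomization, and let $\mathcal O$ be the set of label permutations of $\tilde\bc$. Suppose $\bc\in\mathcal O$, $[n]$ is mixed and $N\ge1$. Then some one-node change of $\bc$ has posterior probability at least that of $\bc$. Distinct members of $\mathcal O$ differ in at least three places. So these changed labelings lie outside $\mathcal O$ and are distinct for distinct $\bc$. It follows that
\[
\Pr(\bc\in\mathcal O,\ [n]\text{ mixed},\ N\ge1\mid A)\le\Pr(\bc\notin\mathcal O\mid A).
\]
Hence $\Pr(N\ge1)\le2\Pr(L>0)$ up to a negligible term. \qed

\subsection{Proof of Theorem \ref{t1}}

By \eqref{bern} and a union bound, with probability at least $1-e^{-n}$,
\[
\max_{x,y\in\{\pm1\}^n}x^\top Wy\le Cn\sqrt\varphi,\qquad \sup_{\|u\|_1\le1}|\langle W,Zu\rangle|\le Cn\sqrt\varphi .
\]
The first bound gives $|\log(\hat\rho/\rho)|\le3\zeta$. So the entries of $\beta^0-\log\hat\rho$ are at most $4\zeta$ in absolute value. The positive and negative spectral parts of this matrix have diagonal entries at most $4K\zeta$. Thus $\Theta^0$ is feasible in Step 1.

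Grothendieck's inequality states that $|\sum_{ij}W_{ij}X_{ij}|\le2\max_{x,y\in\{\pm1\}^n}x^\top Wy$ whenever $X\succeq0$ and $X_{ii}\le1$; see \cite{GV}. Hence $\langle W,\hat\Theta-\Theta^0\rangle\le Cn\sqrt\varphi$. By \eqref{conc}, and adding the diagonal,
\begin{equation}\label{th}
\frac1n\sum_i|\hat\Theta_{i\cdot}-\Theta^0_{i\cdot}|^2\le C\varphi^{-1/2}+C/n\le\varepsilon .
\end{equation}

By \eqref{mau}, some $g$ in the net has $\|Z(g-\gamma^0)\|^2\le\varepsilon$. For this $g$, $n^{-1}\sum_i|y_i-v^0_{c_i}|^2\le4\varepsilon$. In each community $a$, take the row closest to $v_a^0$ as a center. This at most doubles each distance, so $(K,g)$ is accepted. Hence $\hat K\le K$.

Let $\mathcal H$ consist of the matrices $Z(\gamma^0-g)$ for $g$ in the net. Then $\log|\mathcal H|\le C\log(2p)/\varepsilon\le\delta\varepsilon n/16$. By \eqref{mix}, with probability at least $1-Ce^{-\varepsilon n/C}$, the set $[n]$ is mixed and $T(H)\le\varepsilon n$ for all $H\in\mathcal H$.

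For the selected pair $(\hat K,g)$, take $H=Z(\gamma^0-g)$. Acceptance and \eqref{th} give $n^{-1}\sum_i|h_i+v^0_{c_i}-w_{e_i}|^2\le25\varepsilon$. Apply Lemma \ref{lid}(b) with $m=25\varepsilon n/r^2$, so that $m'\le C\varepsilon n<n$. \qed

\medskip
On this event we also have $\beta^0\in\mathcal B$. In the remaining proofs, we rename the estimated labels so that the best permutation is the identity.

\subsection{Proof of Theorem \ref{t2} and Corollary \ref{k1}}

\emph{Part (a).} Given $\bc$, the three graphs are independent and Poisson. By Theorem \ref{t1}, outside an event of probability at most $C_\eta/n$, we have $\hat K=K$, $d(\be^{(0)},\bc)\le\eta n$, $\beta^0\in\mathcal B$, and $[n]$ is mixed. This good event depends only on $(\bc,A^{(1)})$. We restrict all expectations to it. The logarithms of $|\mathcal N_m|$ and $|\mathcal S|$ are at most $C_\eta\psi_n$.

\emph{Step 1: one candidate is accurate.} There is a nonrandom $g^*\in\mathcal N_m$ with $|\bz_{ij}^\top(g^*-\gamma^0)|\le\eta/2$ for all but $n\log(2p)$ pairs. If $\psi_n<p$, this follows from \eqref{mau}. Otherwise, round each coordinate of $\gamma^0$ towards zero to a multiple of $\zeta/m$.

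Let $\beta^*$ be a grid point within $\eta/2$ of $\beta^0$. Let $\be^*$ and $\Theta^*$ be the corresponding labeling and candidate. At most $2\log(2p)/\eta$ nodes belong to more than $\eta n$ exceptional pairs. Every other node has $\Delta_i\le C\eta$ for the triple $(\be^{(0)},\beta^*,g^*)$. For such a node, let $a=c_i$, $b\ne a$ and $s\in[0,1]$. Then
\[
\log\E[e^{s(S_{ib}-S_{ia})}\mid\bc,A^{(1)}]
=\sum_{j\ne i}\Big[(1-2\eta)\lambda^a_{ij}\big\{(\hat\lambda^b_{ij}/\hat\lambda^a_{ij})^s-1\big\}-s(\hat\lambda^b_{ij}-\hat\lambda^a_{ij})\Big].
\]
Removing the hats and the factor $1-2\eta$ changes this by at most $C\eta\varphi$. Optimizing over $s$ shows that the node is misclassified with probability at most $Ke^{-D_i+C\eta\varphi}$.

Put $m^*=d(\be^*,\bc)+\log(2p)$. Then $|\Theta^*_{ij}-\Theta^0_{ij}|\le\eta$ for all but $nm^*$ pairs. By Proposition \ref{p1},
\begin{equation}\label{mstar}
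\E m^*\le Cn\sqrt\varphi\,e^{C\eta\varphi}\bar R+C_\eta\log(2p)\le C_\eta(n\bar R^{\,1-C\eta}+\psi_n).
\end{equation}

\emph{Step 2: the selected candidate is accurate on most pairs.} Put $\lambda(S)=\sum_S\lambda_{ij}$ and
\[
Y=\max_{S\in\mathcal S}\big\{|A(S)-\lambda(S)|-\eta\lambda(S)/2\big\}_+ .
\]
Given $\bc$, the family $\mathcal S$ is independent of $A^{(3)}$, and $\eta A(S)$ is Poisson with mean $\eta\lambda(S)$. By Bernstein's inequality, each term in the maximum exceeds $y$ with probability at most $2e^{-\eta^2y/C}$. So $\E Y\le C_\eta\psi_n$.

Step 1 gives ${\rm disc}(\Theta^*)\le Y+C\varphi m^*$. Let $\tilde\Theta=\beta_{\hat\bc}+Zg$ be the selected candidate, and let $S=\{i<j:\tilde\Theta_{ij}-\Theta^*_{ij}>5\eta\}$. Then
\[
\eta\rho|S|/C\le e^{-2\eta}\lambda_{\tilde\Theta}(S)-e^{2\eta}\lambda_{\Theta^*}(S)\le{\rm disc}(\tilde\Theta)+{\rm disc}(\Theta^*)\le2(Y+C\varphi m^*).
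\]
The same holds with the two candidates exchanged. Thus $|\tilde\Theta_{ij}-\Theta^0_{ij}|\le6\eta$ for all but $C_\eta n(m^*+Y)$ pairs.

\emph{Step 3: accurate means force accurate labels.} All but $C_\eta(m^*+Y)$ rows contain at most $\eta^2n$ of these exceptional pairs. The entries of $\tilde\Theta-\Theta^0$ are bounded by $C$, so such rows satisfy
\[
|\Theta^0_{i\cdot}-\tilde\Theta_{i\cdot}|^2\le C\eta^2+C/n\le r^2 .
\]
Take $H=Z(\gamma^0-g)$ and $w_k=(\beta_{k\hat c_j})_{j\le n}$. Then $\Theta^0_{i\cdot}-\tilde\Theta_{i\cdot}=h_i+v^0_{c_i}-w_{\hat c_i}$. Lemma \ref{lid}(b) gives
\[
nL(\hat\bc,\bc)\le C_\eta(m^*+Y)+K^2\max_{g'\in\mathcal N_m}T(Z(\gamma^0-g')).
\]
This is trivially true if $m'\ge n$ in that lemma. By \eqref{mix}, the maximum has expectation at most $C_\eta\psi_n$. Together with \eqref{mstar}, this proves (a).

\emph{Part (b).} Let $m=\lfloor\log_2p\rfloor\le n/2$. Put $t_1=0$, $t_2=1/2$ and $\bar B_{ab}=e^{t_a+t_b}$. For each $x\in\{1,2\}^m$, include the covariate
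\[
z^{(x)}_{ij}=t_{x_i}\one\{i\le m\}+t_{x_j}\one\{j\le m\},\qquad i\ne j.
\]
Set the remaining covariates to zero. Draw $x$ uniformly and independently of $\bc$, and let $\gamma^0$ be its coordinate vector. Then $\log\lambda_{ij}=\log\rho+y_i+y_j$, where $y_i=t_{c_i}+t_{x_i}\one\{i\le m\}$.

Exchanging $x$ with $(c_1,\dots,c_m)$ preserves the prior and all the means. So, with $\bc'=(x,c_{m+1},\dots,c_n)$, the pairs $(A,\bc)$ and $(A,\bc')$ have the same law. By the triangle inequality, the average risk of any estimate is at least $\frac12\E L(\bc,\bc')=m/(4n)$. \qed

\medskip
For Corollary \ref{k1}, the lower bound follows from part (b) and Proposition \ref{p1}. For the upper bound, note that $\psi_n/n\le(n^{-1}\log p)^{1-o(1)}$ and that $\sup_{\mathcal P_n}\bar R+n^{-1}\log p\to0$. Apply part (a) with $\eta$ fixed, take logarithms, and let $\eta\downarrow0$ after $n\to\infty$.

\subsection{Proof of Theorem \ref{t3}}

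Write $\osc(b)=\max_{kl}b_{kl}-\min_{kl}b_{kl}$. The first lemma says that covariates cannot cancel a nonconstant block effect.

\begin{lemma}\label{lsep}
Except with negligible probability, $\osc(b)\le C(\|b_{\bc}+Zu\|+\alpha_n)$ for all symmetric $b$ and all $\|u\|_1\le2\zeta$.
\end{lemma}

\begin{proof}
Let $r_0$ be a small constant. Consider the matrices $t+Zu$, with the diagonal set to zero, that have norm at most $2$. For the first choice of $\alpha_n$, also require $\|u\|_1\le1/\alpha_n$.

This set has an $r_0$-net $\mathcal H$ with $\log|\mathcal H|\le\delta r_0^2n/16$. Indeed, for the first choice, a rescaling of \eqref{mau} and a grid for $t$ give entropy at most $C\log(2p)/\alpha_n^2=Cn\alpha_n^2$. For the second choice, a volume bound gives $Cp\le Cn/\varphi$. Both are small multiples of $n$ under \eqref{reg}. By \eqref{mix}, we may assume that $[n]$ is mixed and $T(H)\le r_0^2n$ on $\mathcal H$.

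Suppose $\osc(b)>\max\{\|b_{\bc}+Zu\|/r_0,\ 2\zeta\alpha_n\}$. Put $b'=(b-\min b)/\osc(b)$. The matrix $(\min b+Zu)/\osc(b)$ belongs to the set above. So some $H\in\mathcal H$ has $\|H+b'_{\bc}\|\le2r_0$.

Put $v_a=(b'_{ac_j})_{j\le n}$. All but $(4r_0^2n+1)/r^2$ nodes have $|h_i+v_{c_i}|\le r$. For small $r_0$, Lemma \ref{lid}(a) applies with $k=1$ and $w_1=0$. It gives $|v_a-v_{a'}|\le4r$ for all $a,a'$. But $b'$ is symmetric with oscillation one, so two of its rows differ by at least $1/2$ in some column. For these rows, $|v_a-v_{a'}|\ge\frac12\sqrt{\delta/2}\ge9r$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lref}
Assume Condition \ref{c4}. Run Algorithm \ref{a1}, fit and relabel at least $\log_2n$ times, and fit once more, obtaining $(\be,\hat\beta,\hat\gamma)$. Put $b=\hat\beta-\beta^0$ and $u=\hat\gamma-\gamma^0$. There are an event $\mathcal G$ with negligible complement and a variable $\Gamma\ge\tau_n$ with the following properties. On $\mathcal G$, the set $[n]$ is mixed, $\hat K=K$, $\beta^0\in\mathcal B$, $d(\be,\bc)\le n/\varphi$, and
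\[
d(\be,\bc)/n+\osc(b)+\|\min b+Zu\|\le C\Gamma .
\]
For any constant $C_1$, and $C$ depending on it, $\E[e^{C_1\varphi\Gamma}\mid\bc]\le e^{C\nu_n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the noise level.} Let $\mathcal F=\{b_{\bc}+Zu:b=b^\top,\ \max|b_{kl}|\le8\zeta,\ \|u\|_1\le2\zeta\}$, and put
\[
J=\sup\{\|f\|:f\in\mathcal F,\ \langle W,f\rangle\ge a_0n\varphi\|f\|^2/2\}\le10\zeta .
\]
We claim that
\begin{equation}\label{J}
\Pr(J>x\mid\bc)\le2\min\big\{(p+K^2)e^{-n\varphi x^4/C},\ 5^{p+K^2}e^{-n\varphi x^2/C}\big\}.
\end{equation}
If $J>x$, scaling down gives $f$ in $\mathcal F_x=\{f\in\mathcal F:\|f\|\le x\}$ with $\langle W,f\rangle\ge a_0n\varphi x^2/2$.

For the first bound, $f$ is a combination of at most $p+K^2$ fixed matrices bounded by one, with coefficients of bounded $\ell_1$ norm. Apply \eqref{bern} to these matrices. For the second, $\mathcal F_x$ is a symmetric convex body of dimension at most $p+K^2$. It has a $1/2$-net in its own norm with at most $5^{p+K^2}$ points. The supremum of a linear functional is at most twice its maximum on the net. Apply \eqref{bern} to the net. This proves \eqref{J}.

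Put $y=\varphi\alpha_n$. We have $y\le\varphi$ for the first choice of $\alpha_n$, and $y\le1$ for the second. In both cases \eqref{J} gives $\Pr(J>t\alpha_n\mid\bc)\le e^{-t^2\max(1,y)/C}$ for $t\ge C$. Thus, for a large constant $t_*$,
\[
\E[e^{2C_1\varphi J}\mid\bc]\le e^{2C_1t_*y}+2C_1y\int_{t_*}^\infty e^{2C_1ty-t^2\max(1,y)/C}dt\le e^{Cy}.
\]
Set $\Gamma=J+\sqrt{M/n}+\alpha_n+\tau_n$. The moment bound follows from Lemma \ref{lM}(c) and Cauchy--Schwarz.

Let $\mathcal G$ be the intersection of the events in Theorem \ref{t1} and Lemma \ref{lsep} with $\{M\le n/\varphi,\ J\le\varepsilon\}$. Its complement is negligible.

\emph{Step 2: one fit.} Work on $\mathcal G$, and fit a labeling $\be$ with $m$ errors. By Lemma \ref{lM}(b), replacing $\be$ by $\bc$ changes $\ell$ by at most $C\varphi(m+M)$ at every feasible parameter. So \eqref{conc} gives, for $f=b_{\bc}+Zu\in\mathcal F$,
\[
a_0n\varphi\|f\|^2\le\langle W,f\rangle+C\varphi(m+M)+1 .
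\]
Since $(n\varphi)^{-1/2}\le C\alpha_n$, the definition of $J$ and Lemma \ref{lsep} yield
\begin{equation}\label{fit}
\osc(b)+\|\min b+Zu\|\le C\big\{J+\sqrt{(m+M)/n}+\alpha_n\big\}.
\end{equation}
Also, directly from the definition of $\Delta_i$,
\begin{equation}\label{Del}
\Delta_i\le Cm/n+\osc(b)+\|\min b+Zu\|_{(i)} .
\end{equation}
The constants in \eqref{fit} and \eqref{Del} do not depend on $\varepsilon$. Choose $\varepsilon$ small, and then the constant in \eqref{reg} large. Condition \ref{c4} now gives $\max_i\Delta_i\le\Delta_0$ whenever $m\le C\varepsilon n$.

\emph{Step 3: iteration.} Let $m_t$ be the number of errors after $t$ rounds, and suppose $m_t\le C\varepsilon n$. By Lemma \ref{lM}(a), every error in the next round is atypical for the current labeling. If $m_{t+1}\ge m_t/2$, property (i) then gives $m_{t+1}\le M$. Hence $m_{t+1}\le\max(M,m_t/2)$, and the hypothesis on $m_t$ persists. After at least $\log_2n$ rounds there are at most $M$ errors. Apply \eqref{fit} once more.
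\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\|\cdot\|'$ be the normalized norm on the subgraph without node $i$. For $f=t+Zu$ we have $\|f\|\le\|f\|'+\sqrt{2/n}\,\|f\|_{(i)}$. For $n\ge8\kappa^2$, Condition \ref{c4} therefore gives
\begin{equation}\label{loo}
\max_{j\le n}\|f\|_{(j)}\le2\kappa\|f\|'+2\tau_n\|u\|_1 .
\end{equation}
So the subgraph satisfies Condition \ref{c4} with $(3\kappa,3\tau_n)$. It satisfies Condition \ref{c3} by averaging over $c_i$. Let $\mathcal G_i$ and $\Gamma_i$ be given by Lemma \ref{lref} for this subgraph. By \eqref{Del} and \eqref{loo}, the deleted node has $\Delta_i\le C\Gamma_i$ on $\mathcal G_i$.

Let $F_i$ be the event that $\mathcal G_i$ holds and $a_i\ne c_i$, with labels named so that $\be^{(i)}$ matches $\bc_{-i}$. Except with negligible probability, $[n]$ is mixed, all $\mathcal G_i$ hold, and $\be^{(0)}$ and all $\be^{(i)}$ have at most $\delta n/10$ errors. Then every $\sigma_i$ is the correct alignment, so $nL(\hat\bc,\bc)\le\sum_i\one_{F_i}$.

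Given $\bc_{-i}$, the subgraph is independent of $c_i$ and row $i$. Lemma \ref{ltest}(b) gives
\[
\Pr(F_i\mid\bc_{-i})\le R_i\,\E[\one_{\mathcal G_i}e^{C(\varphi\Gamma_i+\omega)}\mid\bc_{-i}].
\]
On $\mathcal G_i$ we have $\hat\pi_a\ge\delta/4$, so $\omega\le C$. We also have $R_i\asymp\xi_i$ there. Hence
\begin{equation}\label{Fi}
\Pr(F_i\mid\bc_{-i})\le Ce^{C\nu_n}\min(R_i,\xi_i).
\end{equation}
This proves the first bound. For the second, recall that $\Lambda^{(i)}\asymp\Lambda_n$ is a function of $\bc_{-i}$. Up to a negligible term, \eqref{Fi} gives
\begin{align*}
\Pr(L>0)&\le\Pr(\Lambda_n>1)+\sum_i\Pr(F_i,\ \Lambda^{(i)}\le C)\\
&\le\Pr(\Lambda_n>1)+Ce^{C\nu_n}\E[\Lambda_n\one\{\Lambda_n\le C^2\}].
\end{align*}
This is at most $Ce^{C\nu_n}\E\min(1,\Lambda_n)$.

Finally, let the labels be i.i.d.\ with law $\pi$, so that $q_{ia}=\pi_a$. Let $\omega'$ be the largest deviation of a label frequency in $\bc_{-i}$ from its probability. On $\mathcal G_i$, $\omega\le C(\Gamma_i+\omega')$. Hence $\Pr(F_i)\le e^{C\nu_n}\E[R_ie^{C\omega'}]$.

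Hoeffding's inequality gives $\Pr(\omega'>t\sqrt\rho)\le2Ke^{-t^2\varphi}$. Take $t$ to be a large constant, and use $R_i\ge e^{-C\varphi}$ and $\omega'\le1$. Then
\[
\E[R_ie^{C\omega'}]\le(e^{C\sqrt\rho}+e^{-\varphi})\E R_i .
\]
Since $\sqrt\rho\le C\varphi\alpha_n$, the last claim follows.
\end{proof}

\subsection{Proofs of Remark \ref{r2} and Corollaries \ref{k2} and \ref{k3}}

\emph{Remark \ref{r2}.} Let $f=t+Zu$. For (i), let $\bar\bz$ and $\hat\Sigma$ be the empirical mean and covariance of the covariates. Then
\[
\|f\|^2=\tfrac{n-1}n\{(t+\bar\bz^\top u)^2+u^\top\hat\Sigma u\},\qquad |f_{ij}|\le|t+\bar\bz^\top u|+2\sqrt p\,\|u\|_2\quad(i\ne j).
\]
So we may take $\kappa^2=2\{1+4p/\lambda_{\min}(\hat\Sigma)\}$.

For (ii), consider the normalized Gram matrix of $(1,\bz_{ij})_{j\ne i}$ for each $i$. By Hoeffding's inequality, with probability at least $1-1/n$, all these matrices are entrywise within $x=C\sqrt{\log(np)/n}$ of their average. Then $\|f\|_{(i)}\le\|f\|+\sqrt x(|t|+\|u\|_1)$. Now use $|t|\le\sqrt2\|f\|+\|u\|_1$ and $2x\le1$.

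\emph{Corollary \ref{k2}.} Necessity follows from Proposition \ref{p1}. For sufficiency, fix a large constant $C_2$. If $\varphi\le C_2\log n$, then $\nu_n=O(1)$ and Theorem \ref{t3} applies directly. If $\varphi>C_2\log n$, then $\nu_n=o(\varphi)$. The failure probability is then at most $Ce^{o(\varphi)}ne^{-\varphi/C}\to0$.

\emph{Corollary \ref{k3}.} By Hoeffding's inequality and Remark \ref{r2}(i), Condition \ref{c4} holds with fixed $\kappa$ and $\tau_n=0$, outside a negligible set of designs. With the second choice of $\alpha_n$, we have $\nu_n=\sqrt{p\rho}+1/\varphi\to0$. Integrate Proposition \ref{p1} and Theorem \ref{t3} over $Z$. This gives the first equality, and shows that $\Lambda_n\to0$ in probability is the criterion for strong consistency.

Let $\Xi_{ik}=\sum_{j\ne i}e^{\bz_{ij}^\top\gamma^0}\one\{c_j=k\}$, a sum of bounded i.i.d.\ terms. Then
\[
|D_i-\theta D_+\varphi|\le C\rho\max_k|\Xi_{ik}-n\pi_k\theta| .
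\]
The right side has sub-Gaussian tails at scale $\rho\sqrt n=\sqrt{\varphi\rho}$. Hence $\E e^{-D_i}=\exp\{-\theta D_+\varphi+O(1+\varphi\rho)\}$, which gives the risk formula. A union bound over $i$ also gives
\[
\log\Lambda_n=\log n-\tfrac12\log\varphi-\theta D_+\varphi+O_P\big(\varphi\sqrt{\log n/n}\big).
\]
When $\varphi\asymp\log n$, this tends to $-\infty$ exactly when \eqref{iff} holds. When $\varphi/\log n\to0$ both statements fail, and when $\varphi/\log n\to\infty$ both hold. Passing to subsequences completes the proof. \qed

\end{document}
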